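# Efficient Learning with Hidden Variables: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns and Schapire showed that a monomial remains efficiently learnable, as a probabilistic concept, when some of its variables are hidden and set at random. We ask which other constraints can replace the literals of the monomial, and we answer this question over every finite alphabet. Assuming that learning noisy parities is hard, conjunctions of constraints from a fixed finite set, with uniformly random hidden variables, are polynomially learnable *exactly when their solutions can be counted in polynomial time*. This follows from a dichotomy for all classes of probabilistic concepts closed under substitution, conjunction and hiding. Such a class either has pseudo dimension $O(n)$ and is learnable in polynomial time, or has pseudo dimension $2^{\Omega(n)}$ and encodes noisy parity. We also give a quasi-polynomial algorithm for all constraints of bounded arity with uniform hidden variables. For constraints on two variables, its exponent matches our hardness result.

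## 1 Introduction

We begin with three situations.

A dispatcher records the entries on each order form, and whether the order could be filled. An order is filled when a list of requirements is met. Each requirement relates a few entries on the form to a few facts about that day's stock, which the dispatcher never sees.

An engineer applies test patterns to a chip whose internal registers power up in a uniformly random state. The chip reports success when certain parity checks on its pins and registers all hold. The engineer wants to know the chance of success of each pattern.

A second chip is built in the same way, except that each of its checks requires at least one of two given lines to be high.

In each case, the outcome is a conjunction of simple constraints. If every variable could be observed, Valiant's algorithm for $k$-CNF [27] would learn it. Because some variables are hidden, the observer instead faces a *probabilistic concept*, or *p-concept*, in the sense of Kearns and Schapire [21]. Each visible setting $x$ has a probability of success $c(x)$, which must be inferred from zero-one outcomes.

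Kearns and Schapire solved this problem when each constraint is a single literal. In that case, hiding merely multiplies a monomial by a constant. With Sellie [22], they went on to treat disjunctions of a fixed number of monomials. We keep the conjunction and allow each constraint to tie visible and hidden variables together. *For which kinds of constraint does efficient learnability survive the hiding of variables?*

When the hidden variables are uniform, $c(x)$ is a normalized count of solutions. There is little reason at first to expect the complexity of counting to matter. The learner needs only an additive approximation to $c(x)$, which is easy to obtain by sampling once the formula is known. Nevertheless, we find that the boundary of efficient learning is precisely the boundary of efficient *exact counting* established by Bulatov [5], Dyer and Richerby [14], and Cai, Chen and Lu [9]. In particular, the first chip is easy to learn and the second is hard.

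The closest earlier classification concerns variables that are quantified rather than random. Dalmau [12] settled the Boolean case. For existential quantifiers over general alphabets, the algorithms of Bulatov, Chen and Dalmau [6] and of Idziak et al. [19] were matched by hardness results of Chen and Valeriote [10]. The boundary there is different: quantifying variables of a 2-CNF formula, for instance, leaves a 2-CNF formula, which is easy to learn.

For random hidden variables, hardness was known for particular models. Feldman and Kothari [16] reduce the learning of disjoint DNF to that of coverage functions, which amount to monotone 2-CNF formulas with freely correlated hidden variables. In unsupervised learning, noisy parity has been embedded in hidden Markov models [24] and restricted Boltzmann machines [4]. Those constructions choose their own probabilities or weights. Ours must work with whatever fixed constraints it is given.

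Our dividing line is a condition from the counting literature called *balance*. We first show that every balanced class is learnable from a sample nearly linear in the number $n$ of visible variables. The running time is polynomial and does not depend on the number of hidden variables or constraints. The algorithm combines known structural facts with a convex program.

We then show that a single violation of balance suffices to encode a noisy parity of $k$ bits, exactly, with $O(k)$ constraints. This is the main new construction. The given constraints need have no symmetry, so we create one by representing a bit as the order of a pair of values.

Next, we show that the same line separates linear from exponential pseudo dimension, and we work out where it falls for specific formulas. For Boolean constraints, the polynomially learnable cases are as follows.

| Hidden variables | Learnable constraints |
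|---|---|
| uniform | systems of linear equations modulo 2 |
| independent, with unknown biases | such systems with at most two variables per equation |
| arbitrarily correlated with one another | monomials |

Thus, in the full generality of their model, Kearns and Schapire found the only tractable kind of Boolean constraint.

Finally, we show that with uniform hidden variables the hard cases are only quasi-polynomially hard. Constraints of arity $r$ can be learned in time $n^{O(\log^{r-1}(1/\epsilon\gamma))}$, where $\epsilon$ and $\gamma$ are the accuracy parameters. The only earlier bounds we know for this problem come from general methods such as polynomial regression [20], and are exponential in a power of $n$.

Our algorithms and dimension bounds are unconditional. The hardness results rest on an assumption about noisy parity, stated in Section 2.2.

## 2 The learning model

Fix an alphabet $A$ of size $q\ge2$. A *p-concept* is a function $c:A^n\to[0,1]$, and its *support* is the set on which it is positive. The learner receives independent examples $(x,b)$. The instance $x$ has an unknown, arbitrary distribution $D$, and the label $b\in\{0,1\}$ has conditional mean $c(x)$.

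Following [21], a hypothesis $h$ is an *$(\epsilon,\gamma)$-good model of probability* if
$$\Pr_{x\in D}[\,|h(x)-c(x)|>\gamma\,]\le\epsilon .$$
A class is *polynomially learnable* if such a hypothesis can be found, with probability at least $1-\delta$, in time polynomial in $n$, $1/\epsilon$, $1/\gamma$ and $1/\delta$. The hypothesis must also be evaluable in polynomial time. We assume $\epsilon,\gamma,\delta\le1/2$. Constants in asymptotic notation may depend on the alphabet and the class.

### 2.1 Partially visible formulas and closed classes

Let $\Gamma$ be a finite set of relations on $A$. A *$\Gamma$-formula* $F(x,z)$ is a conjunction of constraints, each applying a relation of $\Gamma$ to some of the visible variables $x$ and hidden variables $z$. When $z$ is drawn independently of $x$, the formula induces the p-concept
$$c(x)=\Pr_z[F(x,z)].$$
We write $\mathcal C_{\rm unif}(\Gamma)$, $\mathcal C_{\rm prod}(\Gamma)$ and $\mathcal C_{\rm arb}(\Gamma)$ for the classes obtained when the distribution of $z$ is uniform, any product distribution, or any distribution at all. The size of $F$ is unrestricted.

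We call a class of p-concepts *closed* if it is preserved by three operations:

- *substitution*, which turns $c$ into $(x_1,\dots,x_n)\mapsto c(x_{i_1},\dots,x_{i_k})$ for any indices $i_1,\dots,i_k$;
- *conjunction*, which multiplies two p-concepts on the same variables;
- *hiding*, which averages a p-concept over a uniformly random value of one variable.

The three classes above are closed, since two formulas can be given disjoint and independent hidden variables. Closed classes also include those generated by "soft" constraints with values in $[0,1]$.

Any division of the variables of $c$ into two groups displays $c$ as a matrix $c(u,v)$. A closed class is *balanced* if, in every such matrix of every member, any two rows are proportional or have disjoint supports. This is the condition of Cai, Chen and Lu [9], which extends that of Dyer and Richerby [14].

For example, the formula $(x_1\vee z)\wedge(x_2\vee z)$ with $z$ uniform gives the rows $(\frac12,\frac12)$ and $(\frac12,1)$. So the class of the second chip is not balanced.

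### 2.2 Noisy parity and the main theorem

In the *noisy parity problem*, there is an unknown set $S\subseteq\{1,\dots,N\}$ of size at most $k$, where $k\ge1$. Write $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$. The learner receives pairs $(u,y)$, where $u\in\{0,1\}^N$ has an arbitrary distribution and $y\in\{-1,1\}$ has conditional mean $\nu\chi_S(u)$, for a known $\nu>0$. With high probability, it must produce a hypothesis that predicts $\chi_S$ with error at most $1/8$.

The *noisy parity assumption* says that this cannot be done in time polynomial in $N$, $2^k$ and $1/\nu$. Section 4.3 relates it to more familiar assumptions.

**Theorem 2.1** *Let $\mathcal C$ be a closed class of p-concepts.*

1. *If $\mathcal C$ is balanced, then it is polynomially learnable, and its members on $n$ variables have pseudo dimension $O(n)$.*
2. *Otherwise, its members on $n$ variables have pseudo dimension $2^{\Omega(n)}$, and under the noisy parity assumption it is not polynomially learnable.*

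This theorem combines Theorems 3.3, 4.3 and 5.1. The reduction behind part 2 computes with the values of one fixed member of $\mathcal C$ that violates balance. If these are irrational, we allow it real arithmetic. For classes of formulas they can be taken rational, since a violation survives small changes to the hidden distribution.

### 2.3 Two standard bounds

Besides Chernoff bounds, we use the following facts. The first is the usual bound on the number of cells in an arrangement of hyperplanes. The second is due to Vapnik; see Blumer et al. [3, Appendix A3].

**Lemma 2.2** *As $\theta$ ranges over $\mathbb R^d$, any $s$ linear inequalities in $\theta$ take at most $\sum_{i\le d}\binom si\le(s+1)^d$ patterns of truth values.*

**Lemma 2.3** *Suppose a family of sets induces at most $Z$ subsets of any $2m$ points, and draw $m$ points from $D$. The probability that some set $E$ of the family has $D(E)>\epsilon$ but empirical frequency at most $D(E)/2$ is at most $8Ze^{-\epsilon m/16}$.*

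## 3 Efficient algorithms: The balanced case

A visible monomial is constant on a subcube and zero elsewhere. Members of a balanced class have a similar description. The subcube becomes a set closed under an operation resembling $x-y+z$, and the constant becomes a product of functions of one variable.

### 3.1 The structure of balanced classes

Both lemmas in this subsection are known from the study of counting problems [8, 9, 14]. We include their short proofs.

An operation $\mu:A^3\to A$ is *Mal'tsev* if $\mu(a,b,b)=\mu(b,b,a)=a$ for all $a,b$. It *preserves* $R\subseteq A^n$ if applying it coordinatewise to any three members of $R$ gives a member of $R$.

**Lemma 3.1** *For every balanced class, one Mal'tsev operation preserves the supports of all its members.*

**Proof:** Suppose not. For each of the finitely many Mal'tsev operations, choose a member whose support it fails to preserve.

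Introduce a variable $X_{abc}$ for each triple in $A^3$, so that an assignment to these variables is a ternary operation. For each chosen member $f$, and each three points $x,y,z$ of its support, form the factor $f(X_{x_1y_1z_1},X_{x_2y_2z_2},\dots)$. The product of these factors belongs to the class. It is positive exactly on the operations that preserve all the chosen supports, and these include the three projections $\pi_1,\pi_2,\pi_3$.

Let the variables $X_{abb}$ index the rows, let the variables $X_{bba}$ with $a\ne b$ index the columns, and hide the rest. Then $\pi_1$ and $\pi_2$ give the same column, so their rows overlap and are therefore proportional. Also, $\pi_2$ and $\pi_3$ give the same row. Hence the entry in the row of $\pi_1$ and the column of $\pi_3$ is positive. Any operation contributing to this entry is Mal'tsev and preserves all the chosen supports, a contradiction. ■

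Let $d=nq$, and let $\phi(x)\in\{0,1\}^d$ list the indicators of the events $x_i=a$.

**Lemma 3.2** *For every member $c$ of a balanced class, there is a $\theta\in\mathbb R^d$ such that $c(x)=e^{\theta\cdot\phi(x)}$ throughout the support of $c$.*

**Proof:** Let $c_i(x_1,\dots,x_i)$ be the sum of $c$ over its remaining variables. This is a constant multiple of a member of the class.

Let $i\ge2$. If $c_i(u,a)$ and $c_i(u',a)$ are both positive, then rows $u$ and $u'$ are proportional. Their sums are $c_{i-1}(u)$ and $c_{i-1}(u')$. So, whenever $c_i(u,a)>0$, the ratio $c_i(u,a)/c_{i-1}(u)$ is a number $s_i(a)$ that does not depend on $u$. On the support we thus have $c(x)=c_1(x_1)s_2(x_2)\cdots s_n(x_n)$, and taking logarithms gives $\theta$. ■

### 3.2 The algorithm

Our algorithm, shown in Figure 1, has two stages. The first finds a large part $H$ of the support from positive examples, using the method of Bulatov, Chen and Dalmau [6, 7]. The second fits $\theta$ on $H$. Its analysis follows the usual treatment of maximum likelihood [28], with some extra care because we have no bound on the true $\theta$.

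---

**Input:** the operation $\mu$ of Lemma 3.1; parameters $\epsilon,\delta,\gamma$; access to random examples

**Output:** a hypothesis $h$

**Procedure:**

1. Start with an empty table and no base point.
2. Draw $m$ examples. The first positive instance becomes the base point. For each later positive instance $x$, run Sift($x$). If it fails at position $i$ with current point $t$, store the pair $(t,x)$ in table entry $(i,t_i,x_i)$.
3. Let $H$ be the set of instances on which Sift now succeeds. (If there is no base point, $H$ is empty.)
4. Draw $m$ new examples, and keep those $(x^j,b_j)$ with $x^j\in H$.
5. To within $1/2$, minimize $\sum_j\big(e^{\theta\cdot\phi(x^j)}-b_j\,\theta\cdot\phi(x^j)\big)$, subject to $\|\theta\|_\infty\le d!\,m$ and $\theta\cdot\phi(x^j)\le0$ for all $j$.
6. Output $h$, equal to $\min\{1,e^{\theta\cdot\phi(x)}\}$ on $H$ and to 0 elsewhere.

**Sift($x$):** Set $t$ to the base point. For $i=1,\dots,n$, if $t_i\ne x_i$, look up entry $(i,t_i,x_i)$. If the entry is empty, fail. If it holds $(y,z)$, set $t\leftarrow\mu(t,y,z)$. Succeed if the loop finishes.

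Figure 1: An algorithm for learning a balanced class.

---

**Theorem 3.3** *Every balanced class is learnable with a model of probability in time polynomial in $n$, $1/\epsilon$, $1/\gamma$ and $\log(1/\delta)$, from*
$$O\!\left(\frac{n\log(n/\epsilon\gamma)+\log(1/\delta)}{\epsilon\gamma^2}\right)$$
*examples.*

**Proof:** Let $m$ be a large constant times the displayed quantity, and let $R$ be the support of the target $c$.

*The first stage.* A pair $(y,z)$ stored in entry $(i,a,a')$ agrees on the first $i-1$ coordinates and has $y_i=a$ and $z_i=a'$. By the Mal'tsev identities, the step $t\leftarrow\mu(t,y,z)$ leaves the first $i-1$ coordinates of $t$ alone and changes the $i$th to $x_i$. So Sift ends with $t=x$ when it succeeds, and supplies a pair of the required form when it fails. Every stored point, and every value of $t$, is obtained from positive instances by applying $\mu$. Hence $H\subseteq R$.

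Entries are never overwritten. So the set accepted by Sift only grows, and there are at most $nq^2$ updates, counting the choice of base point. The probability that the next example causes an update therefore never increases.

If this probability still exceeds $\epsilon\gamma/2$ at the end, then it did so at all $m$ steps, although at most $nq^2$ updates occurred. By Chernoff bounds, this happens with probability at most $\delta/3$. Otherwise $\Pr[b=1,\ x\notin H]\le\epsilon\gamma/2$, and so
$$\Pr_{x\in D}[x\notin H\text{ and }c(x)>\gamma]\le\epsilon/2.\tag{1}$$

*The optimization.* For a vector $p$ with entries in $(0,1]$, indexed by the kept examples, let
$$\Lambda(p)=\sum_j(p_j-b_j\ln p_j).$$
Step 5 minimizes $\Lambda$ over vectors of the form $p_j=e^{\theta\cdot\phi(x^j)}$. Let $p^*_j=c(x^j)$, which has this form by Lemma 3.2. We claim that, despite the bound on $\|\theta\|_\infty$, the minimum is at most $\Lambda(p^*)+1/2$.

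Let $\theta'$ be the better of the true parameter and the zero vector. Its objective value is at most $m$, so $\theta'\cdot\phi(x^j)\ge-m$ for every positive example. Consider the system requiring $\theta\cdot\phi(x^j)=\theta'\cdot\phi(x^j)$ when the right side is at least $-m$, and $\theta\cdot\phi(x^j)\le-m$ otherwise. This system is feasible, has zero-one coefficients, and has right sides bounded by $m$. By Cramer's rule, it has a basic solution with $\|\theta\|_\infty\le d!\,m$. Passing to that solution raises the objective by at most $me^{-m}<1/2$, which proves the claim.

The feasible region is a full-dimensional polytope of polynomial description length. On it, the objective is convex and its partial derivatives are bounded by $m$. The ellipsoid method [18] therefore carries out step 5 in polynomial time. The resulting vector $\hat p$ satisfies $\Lambda(\hat p)\le\Lambda(p^*)+1$.

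*Accuracy on the sample.* Fix the instances $x^j$. For any fixed $p$, averaging over the labels gives
$$\mathbf E\,e^{(\Lambda(p^*)-\Lambda(p))/2}=\prod_je^{(p_j^*-p_j)/2}\Big(1-p_j^*+\sqrt{p_jp_j^*}\Big)\le\exp\Big(-\tfrac12\sum_j\big(\sqrt{p_j}-\sqrt{p_j^*}\big)^2\Big).$$
Round each feasible vector upward to multiples of $1/m$. The result is determined by at most $m^2$ linear inequalities in $\theta$, so there are at most $Z=(m^2+1)^d$ rounded vectors. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ all of them satisfy
$$\sum_j\big(\sqrt{p_j}-\sqrt{p_j^*}\big)^2\le\Lambda(p)-\Lambda(p^*)+2\ln(3Z/\delta).$$

Apply this to the rounding $p$ of $\hat p$, for which $\Lambda(p)\le\Lambda(\hat p)+1\le\Lambda(p^*)+2$. If $|\hat p_j-p_j^*|>\gamma$, then $|p_j-p_j^*|>\gamma/2$, and the $j$th term on the left exceeds $\gamma^2/16$. The number of such $j$ is therefore at most
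$$\frac{32}{\gamma^2}\big(1+\ln(3Z/\delta)\big)\le\frac{\epsilon m}4 .$$

*Accuracy on new instances.* Let $E_\theta$ be the set of $x\in H$ at which $\min\{1,e^{\theta\cdot\phi(x)}\}$ differs from $c(x)$ by more than $\gamma$. Membership of a given point is determined by two linear inequalities in $\theta$. So these sets induce at most $(4m+1)^d$ subsets of any $2m$ points.

We have just seen that the set belonging to the output has empirical frequency at most $\epsilon/4$. By Lemma 2.3, it has weight at most $\epsilon/2$ under $D$, except with probability $8(4m+1)^de^{-\epsilon m/32}\le\delta/3$. Together with (1), this proves the theorem. ■

## 4 Hardness: The unbalanced case

Now let $\mathcal C$ be closed but not balanced. We wish to build a member of $\mathcal C$ whose value depends only on the parity of certain inputs. The dependence must be exact, since even a slight correlation with a single input might reveal that the input is relevant.

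### 4.1 A parity of three bits

Choose a member $M(u,v)$ of $\mathcal C$ with two rows $u^0$ and $u^1$ that overlap but are not proportional. Let $U$ be the set of all settings of the row variables.

A *wire* is a pair $w=(w[0],w[1])$ in $W=U\times U$, and its *reversal* is $\bar w=(w[1],w[0])$. We represent the bit 0 by the wire $e=(u^0,u^1)$ and the bit 1 by $\bar e$. A hidden wire will take many values that represent no bit, but reversal acts on all of them. We reserve one visible wire that is always set to $e$, which lets us use $u^0$ and $u^1$ as constants.

**Lemma 4.1** *Using these constants, $\mathcal C$ contains a function $P(w_1,w_2,w_3)$ of three wires such that:*

1. *$P$ is unchanged by permuting its arguments, and by reversing any two of them;*
2. *$P(e,e,e)$ and $P(e,e,\bar e)$ are positive and unequal.*

**Proof:** The function $Q(u,y)=\mathbf E_v[M(u,v)M(y,v)]$ belongs to $\mathcal C$. For $y\in U$, put $a_y=Q(u^0,y)$ and $b_y=Q(u^1,y)$. Let $Y$ be the set of $y$ for which both are positive, and let $s=|Y|$. Since the two rows overlap, $Y$ contains $u^0$ and $u^1$. Since they are not proportional, $Q(u^0,u^1)^2<Q(u^0,u^0)Q(u^1,u^1)$. Thus $b_y/a_y$ is not constant on $Y$.

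For $1\le t\le2s+1$, define
$$g(t)=\mathbf E_{y\in U}\big[a_y^{2s+2-t}\,b_y^t\big]>0.$$
Only the members of $Y$ contribute to this average. We claim that for some $t$ with $1\le t\le2s-2$,
$$g(t)\,g(t+2)^3\ne g(t+1)^3\,g(t+3).\tag{2}$$

If not, all third differences of $\ln g$ vanish, so $\ln g(t)=\kappa_0+\kappa_1t+\kappa_2t^2$. Because $b_y/a_y$ is not constant, the Cauchy–Schwarz inequality gives $g(1)g(3)>g(2)^2$, and so $\kappa_2>0$. Consider the matrix with entries $g(i+j+1)$ for $0\le i,j\le s$. After its rows and columns are rescaled, it becomes the nonsingular Vandermonde matrix with entries $\exp(2\kappa_2ij)$. But it is also a sum of $s$ matrices of rank one, one for each $y\in Y$. This contradiction proves the claim.

Fix a $t$ satisfying (2), and define
$$G(u_1,u_2,u_3)=\mathbf E_{y\in U}\big[Q(u_1,y)\,Q(u_2,y)\,Q(u_3,y)\,a_y^{2s-1-t}\,b_y^t\big].$$
This function is symmetric. It equals $g(t+j)$ when $j$ of its arguments are $u^1$ and the others are $u^0$. Finally, let
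$$P(w_1,w_2,w_3)=\prod_{\sigma\in\{000,\,011,\,101,\,110\}}G\big(w_1[\sigma_1],w_2[\sigma_2],w_3[\sigma_3]\big).$$
We have used only substitution, conjunction and hiding. Permuting the wires, or reversing two of them, merely permutes the four factors. The values $P(e,e,e)$ and $P(e,e,\bar e)$ are the two sides of (2). ■

### 4.2 A parity of many bits

We now join copies of $P$ along hidden wires. For visible wires $x_1,\dots,x_L$, define
$$c_L(x_1,\dots,x_L)=\mathbf E_{w_1,\dots,w_{L-1}}\Big[\prod_{j=1}^LP(w_{j-1},x_j,w_j)\Big],\qquad w_0=w_L=e.$$

**Lemma 4.2** *Let $L$ be even, and let each $x_j$ be $e$ or $\bar e$. Then $c_L$ takes one value $c_L^+$ when an even number of the $x_j$ are $\bar e$, and another value $c_L^->0$ otherwise. For a constant $\lambda>0$, we have $c_L^+-c_L^-\ge\lambda^L$. Moreover, $c_L^+\to0$ and $c_L^-/c_L^+\to1$, both exponentially fast in $L$.*

**Proof:** Let $T$ be the matrix with entries $T(w,w')=P(w,e,w')/|W|$, and let $J$ be the permutation matrix of reversal. By Lemma 4.1, $T$ is symmetric, $T$ commutes with $J$, and the matrix $P(w,\bar e,w')/|W|$ equals $TJ$. So if $j$ of the inputs are $\bar e$, then $c_L=|W|\,(T^LJ^j)(e,e)$. Since $J^2$ is the identity, the two values are
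$$c_L^+=|W|\,T^L(e,e),\qquad c_L^-=|W|\,T^L(e,\bar e).$$
Both are positive, because $T(e,e)$ and $T(e,\bar e)$ are.

Let $v$ be the unit vector $(\mathbf 1_e-\mathbf 1_{\bar e})/\sqrt2$. Expand $v$ in eigenvectors of $T$ and use the convexity of the $L$th power. This gives
$$T^L(e,e)-T^L(e,\bar e)=v^{\mathsf T}T^Lv\ge(v^{\mathsf T}Tv)^L.$$
We may therefore take $\lambda=|T(e,e)-T(e,\bar e)|$.

For the limits, restrict $T$ to the connected component of $e$ in the graph of its positive entries. This component contains $\bar e$, and so is preserved by reversal. Since $T(e,e)>0$, the restricted matrix is primitive. Let $\rho$ be its largest eigenvalue and $\psi$ the corresponding positive unit eigenvector.

By the Perron–Frobenius theorem, $T^L(e,w)/\rho^L$ tends exponentially fast to $\psi(e)\psi(w)$. The uniqueness of $\psi$ gives $\psi(e)=\psi(\bar e)$, so $c_L^-/c_L^+\to1$. Finally, all entries of $T$ are at most $1/|W|$, and row $e$ contains two unequal entries. So all row sums are at most 1, and that of row $e$ is smaller. By irreducibility $\rho<1$, and hence $c_L^+\to0$. ■

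### 4.3 The reduction

**Theorem 4.3** *Let $\mathcal C$ be closed but not balanced. The noisy parity problem reduces, example for example, to finding a $(1/8,\gamma)$-good model of probability for a member of $\mathcal C$ on $O(N)$ variables, where $\gamma=(\nu2^{-k})^{O(1)}$. For classes of formulas, the target has $O(k+\log(1/\nu))$ constraints.*

**Proof:** Write $\alpha=(c_L^++c_L^-)/2$ and $\beta=(c_L^+-c_L^-)/2$. By Lemma 4.2, there is an even $L\ge k$ with $L=O(k+\log(1/\nu))$ for which $\alpha\le1/2$ and $\beta\le\nu\alpha$.

Given an example $(u,y)$, encode each bit of $u$ by a wire and append the constant wire. Label this instance 1 with probability $\alpha+\beta y/\nu$, which lies in $[0,1]$. Conditional on $u$, the label has mean $\alpha+\beta\chi_S(u)$. This is exactly the value of $c_L$ applied to the wires indexed by $S$, with the constant wire filling the remaining positions. So we have produced examples of a member of $\mathcal C$.

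Take $\gamma=\lambda^L/4<\beta$. If $h$ is $(1/8,\gamma)$-good, then the sign of $h-\alpha$ predicts $\chi_S$ with error at most $1/8$. ■

A polynomial learner for even one unbalanced class would have two striking consequences. For both, note that under the uniform distribution a predictor with error $1/8$ reveals the parity itself: one repeatedly compares its values at a random point and at the neighbor of that point in direction $i$.

First, unrestricted parities on $\ell$ uniform bits could be learned with constant noise in time $2^{O(\sqrt\ell)}$. The bound of Blum, Kalai and Wasserman [2] is $2^{O(\ell/\log\ell)}$. To obtain the improvement, divide the bits into $\lceil\sqrt\ell\,\rceil$ nearly equal blocks, and list all parities within each block. The unknown parity is then a parity of at most $\lceil\sqrt\ell\,\rceil$ of these $2^{O(\sqrt\ell)}$ new bits.

Second, DNF formulas would be polynomially learnable from uniform random examples. Indeed, Feldman et al. [15] reduce that problem to learning parities of logarithmic size with $1/\nu$ polynomial. (An unknown $\nu$ can be handled by trying all values on a fine grid.)

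## 5 Pseudo dimension

Recall that a class *shatters* the pairs $(x^1,r_1),\dots,(x^s,r_s)$ if the conditions $c(x^j)>r_j$ take all $2^s$ patterns of truth values as $c$ ranges over the class. The *pseudo dimension* is the largest such $s$.

**Theorem 5.1** *The members on $n$ variables of a closed class have pseudo dimension at most $10q^2n$ if the class is balanced, and $2^{\Omega(n)}$ otherwise.*

**Proof:** Suppose the class is balanced, and let $\Delta=nq^2$. If a set of instances is shattered by the supports, then each of them lies outside some set that is preserved by $\mu$ and contains all the others. Presented as positive examples in step 2 of Figure 1, each would therefore cause an update. So the supports have VC-dimension at most $\Delta$.

Now suppose $s\ge\Delta$ pairs are shattered. Each $r_j$ must be nonnegative. So $c(x^j)>r_j$ exactly when $x^j$ is in the support and $e^{\theta\cdot\phi(x^j)}>r_j$. Sauer's lemma and Lemma 2.2 give $2^s\le(es/\Delta)^{2\Delta}$, where $e$ is again the base of the natural logarithm. This forces $s\le10\Delta$.

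Suppose instead that the class is not balanced. With $n$ variables, we can encode $k=\Omega(n)$ bits $u$ by wires. Fix an even $L>k$. By Lemma 4.2, for each $S\subseteq\{1,\dots,k\}$ there are members $f_S^+$ and $f_S^-$ of the class with
$$\ln f_S^\pm(u)=a\pm b\chi_S(u),$$
where $a$ and $b>0$ do not depend on $S$. (For $f_S^-$, reverse the constant wire in one spare position.)

Given any $F:\{0,1\}^k\to\{-1,1\}$, let $m_S=\sum_uF(u)\chi_S(u)$. This is an integer of absolute value at most $2^k$. The class contains
$$c=\prod_S(f_S^+)^{2^k+m_S}(f_S^-)^{2^k-m_S},$$
and Fourier inversion gives $\ln c(u)=2^{2k+1}a+2^{k+1}bF(u)$. So the $2^k$ encoded points are shattered at a common threshold. ■

For formulas, the large dimension does not signal a shortage of information. If $\Gamma$ has arity $r$, then fixing $z$ leaves one of only $2^{O(n^r)}$ Boolean functions of $x$. By Chernoff bounds, some average of $O(n/\eta^2)$ such functions is everywhere within $\eta$ of the target. Choosing among these averages by quadratic loss, as in [21, Section 4], takes only polynomially many examples. In this family, then, the pseudo dimension marks the boundary of polynomial *time*, while the sample size is polynomial on both sides.

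## 6 Classifying the constraints

We now apply Theorem 2.1 to the three classes of partially visible formulas.

### 6.1 Learning and counting

Let $\#\mathrm{CSP}(\Gamma)$ be the problem of counting the solutions of a given $\Gamma$-formula. We use the counting dichotomy [5, 14] in the form given by Cai, Chen and Lu [9]. In our notation, it states that $\#\mathrm{CSP}(\Gamma)$ is solvable in polynomial time if $\mathcal C_{\rm unif}(\Gamma)$ is balanced, and is #P-hard otherwise.

**Theorem 6.1** *Under the noisy parity assumption, $\mathcal C_{\rm unif}(\Gamma)$ is polynomially learnable if and only if $\#\mathrm{CSP}(\Gamma)$ is solvable in polynomial time.*

**Proof:** The assumption implies $\mathrm P\ne\mathrm{NP}$, since otherwise we could find the parity that best fits a sample. So no #P-hard problem is solvable in polynomial time, and both conditions are equivalent to balance. ■

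The criterion can depend on arithmetic, as an example in the style of Bulatov and Dalmau [8] shows. Distribute the letters of $A$ among the four cells of a two-by-two grid, and let $\Gamma$ consist of the relations "same row" and "same column." With one letter in each cell, the constraints are linear equations modulo 2, and the class is learnable.

Now add a fifth letter to one cell. Consider the formula saying that $z$ is in the row of $x_1$ and the column of $x_2$. Its matrix contains $\frac15\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, so the class has become hard.

### 6.2 The distribution of the hidden variables

The next theorem justifies the table in the introduction. Its first two conditions are familiar from the Boolean counting dichotomies of Creignou and Hermann [11] and of Dyer, Goldberg and Jerrum [13].

**Theorem 6.2** *Let $A=\{0,1\}$ in parts 1 and 2, and let $A$ be arbitrary in part 3.*

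1. *$\mathcal C_{\rm unif}(\Gamma)$ is balanced if and only if every relation of $\Gamma$ is defined by linear equations modulo 2.*
2. *$\mathcal C_{\rm prod}(\Gamma)$ is balanced if and only if every relation of $\Gamma$ is defined by such equations with at most two variables each.*
3. *$\mathcal C_{\rm arb}(\Gamma)$ is balanced if and only if every relation of $\Gamma$ is a Cartesian product of subsets of $A$.*

**Proof:** For part 1, linear equations with uniform hidden variables give a constant times the indicator of an affine subspace. The nonzero rows of such a function are supported on cosets of one subspace, so the class is balanced.

Conversely, let $\mu$ be given by Lemma 3.1. Checking the cases $y=z$, $x=y\ne z$ and $x=z\ne y$ shows that either $\mu(x,y,z)$ or $\mu(\mu(x,y,z),x,\mu(x,z,y))$ is identically $x\oplus y\oplus z$. A relation preserved by this operation is defined by linear equations.

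For part 2, suppose the equations have at most two variables each. Then each connected component of a formula is either wholly hidden or determined by any one of its visible variables. So $c$ is the indicator of an affine subspace, multiplied by nonnegative functions of single variables. These factors only rescale rows and columns, which preserves balance.

Conversely, by part 1 we may assume that all relations are affine. The equations valid on a nonempty relation are spanned by those of minimal support. Suppose one of these has $k\ge3$ variables. Hiding the other variables uniformly leaves, by minimality, a positive multiple of the indicator of that one equation. Now hide $k-2$ of its variables, setting each to 1 with probability $1/3$. The result is a matrix $\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ with $a$ and $b$ positive and unequal, which violates balance.

For part 3, Cartesian products give constant multiples of indicators of Cartesian products, and all their matrices have rank at most one.

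Any other relation $f$ has a division of its variables, and settings of the two groups, with $f(u^0,v^0)=f(u^1,v^1)=1$ and $f(u^0,v^1)=0$. For bits $i$ and $j$, the conjunction $f(u^i,v^j)f(u^{1-i},v^{1-j})$ holds exactly when $i=j$. We can therefore require two visible bits to equal two hidden bits. Giving the hidden bits the joint distribution $\frac16\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ makes this a submatrix of the p-concept, which violates balance. ■

## 7 A quasi-polynomial algorithm for all constraints

Theorem 4.3 encodes a parity of only about $\log(1/\gamma)$ bits. This leaves room for an algorithm that is polynomial at each fixed accuracy, and for uniform hidden variables we now give one. The idea is that a low value of $c(x)$ can always be explained by a few of the visible variables.

We need a form of DNF sparsification [17, 23], which has a short proof when the width is fixed. Related facts about satisfaction probabilities were found by Akmal and Williams [1] and by Tantau [25]. A *term* of width $w$ is a conjunction of conditions $z_i=a$ on at most $w$ distinct variables.

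**Lemma 7.1** *Fix $w$, and let $0<\eta\le1/2$. Every set $\Phi$ of terms of width $w$ has a subset $\Psi$ of size $O(\log^w(1/\eta))$ such that a uniform $z$ satisfies some term of $\Phi$, but none of $\Psi$, with probability at most $\eta$.*

**Proof:** We use induction on $w$. If $\Phi$ contains the empty term, we keep that term alone. This settles the case $w=0$.

Otherwise, let $\ell=\lceil q^w\ln(1/\eta)\rceil$, and choose a maximal family of terms on disjoint sets of variables. If it has at least $\ell$ members, keep $\ell$ of them. They all fail with probability at most $(1-q^{-w})^\ell\le\eta$.

If it has fewer, then every term mentions one of at most $w\ell$ variables. We can thus divide $\Phi$ into at most $qw\ell$ groups, the terms of each group sharing a condition $z_i=a$. In each group, set the shared condition aside and apply the inductive hypothesis with error $\eta/(qw\ell)$. Let $\Psi$ consist of all the selected terms. A union bound gives error at most $\eta$, and $|\Psi|=O(\ell\log^{w-1}(qw\ell/\eta))=O(\log^w(1/\eta))$. ■

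We combine this lemma with the greedy algorithm of Kearns and Schapire for probabilistic decision lists [21, Section 3.2]. Our target need not be a list over the basis we use, so we supply a new analysis.

**Theorem 7.2** *If the relations of $\Gamma$ have arity at most $r$, where $r\ge2$, then $\mathcal C_{\rm unif}(\Gamma)$ is learnable with a model of probability in time $(2n)^{O(\log^{r-1}(1/\epsilon\gamma))}$ times a polynomial in $\log(1/\delta)$.*

**Proof:** Let $\eta=\epsilon\gamma/7$, and let $F$ be the target formula. We first show that, for some $t=O(\log^{r-1}(1/\eta))$, every $x$ lies in a subcube $B_x$ that fixes at most $t$ variables and satisfies
$$c(x')\le c(x)+\eta\qquad\text{for all }x'\in B_x.\tag{3}$$

Substitute $x$ into each constraint that mentions a visible variable. The hidden settings that violate these constraints are described by a set $\Phi$ of terms of width $r-1$. Choose $\Psi$ by Lemma 7.1. For each term of $\Psi$, take a constraint that produced it, and fix its visible variables as they are in $x$. This defines $B_x$.

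If $x'\in B_x$ and $F(x',z)$ holds, then $z$ satisfies the wholly hidden constraints and no term of $\Psi$. So either $F(x,z)$ holds, or $z$ lies in the exceptional set of the lemma. This proves (3).

Let $s\le(nq+1)^t$ be the number of subcubes fixing at most $t$ variables. The algorithm draws $m$ examples and builds a decision list over these subcubes by repeating the following step.

- If some subcube contains at least one, but fewer than $\eta m/s$, of the remaining examples, append it with value 0.
- Otherwise, among the subcubes that contain remaining examples, choose one in which the fraction of positive labels is least. Append it with that fraction, rounded down to a multiple of $\eta$.

After each step, the covered examples are removed. When none remain, the list ends with the default value 0. No subcube is used twice.

There are at most $s2^s$ regions formed by deleting some of the subcubes from one of them, and at most $(3s/\eta)^s$ possible lists. By Chernoff bounds, a sample size polynomial in $s$, $1/\eta$ and $\log(1/\delta)$ ensures two things with probability at least $1-\delta$. First, the sum of $b-c(x)$ over the examples in any such region has absolute value at most $\eta^2m/s$. Second, for every possible list $h$, the sample mean of $|h-c|$ is within $\eta$ of its true mean.

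Rules of the first kind cover at most $\eta m$ examples in all. Consider a rule of the second kind. At that moment, each subcube containing remaining examples contains at least $\eta m/s$ of them. So its fraction of positive labels is within $\eta$ of the average of $c$ over those examples.

Let $c_0$ be the least value of $c$ on the remaining examples, attained at $x$. By (3), the fraction of positive labels in $B_x$ is at most $c_0+2\eta$. The fraction in the chosen subcube therefore lies between $c_0-\eta$ and $c_0+2\eta$, and its rounded value is within $2\eta$ of $c_0$. On the examples covered by the rule, $c-c_0$ is nonnegative and has average at most $3\eta$. Hence $|h-c|$ has average at most $5\eta$ on them.

The sample mean of $|h-c|$ is thus at most $6\eta$, and its true mean is at most $7\eta=\epsilon\gamma$. By Markov's inequality, $h$ is $(\epsilon,\gamma)$-good. The running time is polynomial in $s$ and $m$. ■

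In particular, $r$-CNF formulas with any number of uniform hidden variables are learnable in quasi-polynomial time, under every distribution on the visible variables. Complementing the labels gives the same result for $r$-DNF.

For small $k$, the known algorithms for noisy parity take time $N^{\Omega(k)}$; see G. Valiant [26]. If that much time is necessary, Theorem 4.3 gives a lower bound of $n^{\Omega(\log(1/\gamma))}$ for every unbalanced class. For constraints on two variables, with uniform hidden variables and $\epsilon=1/8$, the complexity of learning is then either polynomial or $n^{\Theta(\log(1/\gamma))}$.

## 8 Conclusions and open problems

We have determined, under the noisy parity assumption, which conjunctions of constraints remain polynomially learnable when variables are hidden. One condition governs learning, pseudo dimension and, for uniform hidden variables, exact counting.

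For arity $r\ge3$, a gap remains between the exponents $\log(1/\gamma)$ and $\log^{r-1}(1/\gamma)$. Which is nearer the truth? Also, Lemma 7.1 relies on each hidden value having probability bounded away from zero. Are $\mathcal C_{\rm prod}(\Gamma)$ and $\mathcal C_{\rm arb}(\Gamma)$ always learnable in polynomial time at each fixed accuracy?

Finally, our hard targets take values below $1/2$ on the instances that occur, so their best decision rule is trivial. The classification for the weaker goal of learning with a decision rule may therefore be different, and we leave it open.
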